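# Strongly Approachable Sets of Measure Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a strongly approachable set can be in the expected deterministic version of a repeated game with payoffs in $\mathbb R^d$, $d\ge2$. If the opponent has at most $d$ actions, every neighborhood of a compact approachable set contains a strongly approachable set of Lebesgue measure zero. For all games with planar payoffs, and for almost all games in every dimension, we characterize the compact convex sets whose neighborhoods all contain such a set. For compact convex sets we also determine when Hausdorff dimension below $d$ can be achieved, provided that $d=2$ or that each mixed action leaves the opponent a set of payoffs of dimension at least $d-1$. In every dimension there are a game and an open set that contains a compact strongly approachable set of measure zero, although all its strongly approachable subsets have Hausdorff dimension $d$.

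**Keywords:** strong approachability, vector payoffs, Besicovitch sets, Hausdorff dimension

## 1. Introduction

In a repeated game with vector payoffs, a player *approaches* a set if he drives the average payoff towards it against every behavior of his opponent. The notion is due to Blackwell [1], and the closed approachable sets were characterized by Hou [10] and Spinat [13]. Shani and Solan [12] asked for more: a set is *strongly approachable* if the player can keep the average payoff inside it at all stages after a fixed one. They studied the expected deterministic game, in which mixed actions are observed and payoffs are expected payoffs.

An approachable set may be a single point. A strongly approachable set needs more room, since it has to contain every average that the opponent can produce in the next stage. Shani and Solan observed that a set lying in a proper affine subspace is strongly approachable only in degenerate cases, and went on to study convex sets with nonempty interior. How much room is really needed when the set is not required to be convex?

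Suppose that payoffs are planar and the opponent has two actions. By mixing them he moves the total payoff along a segment. In the next stage he moves it along another segment, and if the two are not parallel one expects him to sweep out a parallelogram. The player, however, may let the direction of the second segment depend on the point reached on the first. This is the freedom used to construct Besicovitch sets, and we show that it can be used at all stages of the game together. If the opponent has at most $d$ actions, any compact approachable set can be approached while the averages are confined to a null set (Theorem 5).

We then determine when this is possible near a compact convex set, for all planar games and almost all games in higher dimensions (Theorem 6). For planar games, and under a rank assumption in higher dimensions, we prove that the least Hausdorff dimension is either at most $d-1$ or equal to $d$, and we say which (Theorem 7). In the plane this gives a complete classification (Corollary 8). The $2\times2$ game of [12, Example 16] turns out to be of Besicovitch type: near a suitable segment, area zero is possible and dimension less than 2 is not.

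Our geometric tools come from the theory of Besicovitch and Nikodym sets. Davies [6] proved that a measurable planar set can be covered by lines without increasing its measure, and Falconer [7] extended this to higher dimensions. Chang, Csörnyei, Héra and Keleti [3] constructed a null set that contains a hyperplane at every positive distance from every point. For families of plane curves see [4, 5]. In a game the available hyperplanes are dictated by the payoff matrix and may form a single curve, so we prove the version that we need (Proposition 12). The method is the classical "Venetian blind" construction, in a dyadic form similar to that of Sawyer [11]. The lower bound on dimension rests on a theorem of Héra, Keleti and Máthé [9]. We know of no earlier work on the measure or dimension of strongly approachable sets.

Section 2 contains the model, the results and three examples. The proofs are in Section 3, and Section 4 discusses the assumptions.

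## 2. The Model and Main Results

### 2.1 Strong Approachability

The players have finite action sets $\mathcal I$ and $\mathcal J$, with $|\mathcal I|\ge2$. The payoff function $u:\mathcal I\times\mathcal J\to\mathbb R^d$, $d\ge2$, is extended bilinearly to mixed actions, and $M:=\max_{i,j}\|u(i,j)\|$. At stage $n$ the players choose $p^n\in\Delta(\mathcal I)$ and $q^n\in\Delta(\mathcal J)$, and both choices are observed. We refer to mixed actions simply as actions. Put
$$x^n:=\sum_{k=1}^n u(p^k,q^k),\qquad \bar g^n:=x^n/n .$$
As in [12], strategies are pure and need not be measurable. Against a given strategy of Player 1, Player 2 can therefore choose $q^n$ knowing $p^n$.

**Definition 1** *A strategy of Player 1* approaches *a set $A$ if $d(\bar g^n,A)\to0$ uniformly over the strategies of Player 2. It* strongly approaches *$A$ if there is $N$ such that $\bar g^n\in A$ for all $n>N$ and all strategies of Player 2. A set is* (strongly) approachable *if some strategy of Player 1 (strongly) approaches it.*

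Let $R_1(p):=\{u(p,q)\mid q\in\Delta(\mathcal J)\}$. Along every play consistent with a strategy that strongly approaches $A$,
$$x^{n-1}+R_1(p^n)\subseteq nA,\qquad \forall n>N. \tag{1}$$

We write $H(\lambda,c):=\{y\mid\langle\lambda,y\rangle=c\}$ for $\lambda$ in the unit sphere $S^{d-1}$, and $\mathcal B(C,\delta)$ for the open $\delta$-neighborhood of $C$. The Lebesgue measure of $E\subseteq\mathbb R^d$ is $|E|$, and its Hausdorff dimension is $\dim E$. A set is *null* if it has measure zero, and *meager* if it is a countable union of nowhere dense sets.

### 2.2 Flat, Sliding and Free Actions

For a hyperplane $H$ let $P_H:=\{p\mid R_1(p)\subseteq H\}$. This set is compact and convex.

**Definition 2** *An action is* flat *if it belongs to some $P_H$. A hyperplane $H$ is* sliding *if $P_H\neq\emptyset$ and $P_{H'}\ne\emptyset$ for some hyperplane $H'\neq H$ parallel to $H$. An action is* sliding *if it belongs to $P_H$ for a sliding $H$.*

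By (1), a player who strongly approaches a set with empty interior plays only flat actions after stage $N$. What matters beyond that is whether the hyperplane of a flat action can be moved.

**Definition 3** *A* patch *is a real-analytic map $s\mapsto(p(s),\lambda(s),c(s))\in\Delta(\mathcal I)\times S^{d-1}\times\mathbb R$, defined on a connected open subset of a Euclidean space, such that $R_1(p(s))\subseteq H(s):=H(\lambda(s),c(s))$. Its* axis *is $\bigcap_sH(s)$. A patch is* free *if its axis has at most one point. An action is* free *if it is a limit of actions that appear in free patches.*

Denote the sets of flat, sliding and free actions by $P_{\rm flat}$, $P_{\rm slide}$ and $P_{\rm free}$. Mixing an action in $P_H$ with an action in $P_{H'}$, where $H'\ne H$ is parallel to $H$, gives a patch with empty axis. Hence
$$P_{\rm slide}\subseteq P_{\rm free}\subseteq P_{\rm flat}.$$

**Definition 4** *A set $P$ of actions* suffices *for a nonempty compact convex set $C$ if*
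$$V_\lambda(P):=\sup_{p\in P}\min_{z\in R_1(p)}\langle\lambda,z\rangle\ \ge\ \min_{a\in C}\langle\lambda,a\rangle,\qquad\forall\lambda\in S^{d-1},$$
*where $\sup\emptyset=-\infty$.*

For $P=\Delta(\mathcal I)$ this is Blackwell's condition for approachability. If $P$ suffices for $C$, then Blackwell's strategy [1] approaches $C$ using only actions in the closure of $P$. A single action $p$ suffices for $C$ if and only if $R_1(p)\subseteq C$.

### 2.3 Main Results

The first theorem requires neither convexity nor genericity.

**Theorem 5** *Assume that every action of Player 1 is flat, as is the case when $|\mathcal J|\le d$. Let $C$ be a compact approachable set. Every neighborhood of $C$ contains a null strongly approachable set $A$ such that $A\cup C$ is compact.*

*In particular, in such a game an open set contains a compact null strongly approachable set if and only if it contains a compact null approachable set.*

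The second theorem allows actions that are not flat. We say that a statement holds for *generic* $u$ if, for given $\mathcal I,\mathcal J,d$, it holds outside a proper algebraic subset of the space of payoff functions.

**Theorem 6** *Assume that $d=2$ or that $u$ is generic. For every nonempty compact convex set $C$ the following are equivalent.*

*(a) Every neighborhood of $C$ contains a null strongly approachable set.*

*(b) Every neighborhood of $C$ contains a meager strongly approachable set.*

*(c) $P_{\rm free}$ suffices for $C$, or $P_H$ suffices for $C$ for some hyperplane $H$.*

*For generic $u$, condition (c) takes the following form. If $|\mathcal J|\le|\mathcal I|+d-2$, it holds if and only if $P_{\rm flat}$ suffices for $C$. Otherwise it holds if and only if $C$ contains $R_1(p)$ for some flat action $p$.*

The third theorem shows that Hausdorff dimension is governed by the sliding actions.

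**Theorem 7** *Assume that $d=2$ or that $\dim R_1(p)\ge d-1$ for every $p$. Let $C$ be a nonempty compact convex set.*

*(a) If $P_{\rm slide}$ or some $P_H$ suffices for $C$, then every neighborhood of $C$ contains a strongly approachable set that is covered by countably many hyperplanes.*

*(b) Otherwise $C$ has a neighborhood in which every strongly approachable set has Hausdorff dimension $d$.*

**Corollary 8** *Let $d=2$, let $C$ be a compact convex approachable set, and let $\varepsilon>0$ be sufficiently small. The first row whose condition holds describes the strongly approachable subsets of $\mathcal B(C,\varepsilon)$.*

| Condition | Strongly approachable subsets |
|---|---|
| Some $R_1(p)$ is a single point of $C$ | One of them is a point |
| $P_{\rm slide}$ or some $P_H$ suffices for $C$ | Their least dimension is 1 |
| $P_{\rm free}$ suffices for $C$ | All have dimension 2, and some are null |
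| None of the above | None is null or meager |

### 2.4 Examples

**Example 9** Let $e_1,\dots,e_d$ be the standard basis, and consider the following game. For $d=2$ it is the game of [12, Example 16].

| | $1$ | $2$ | $3$ | $\cdots$ | $d$ |
|---|---|---|---|---|---|
| $T$ | $e_1$ | $0$ | $e_3$ | $\cdots$ | $e_d$ |
| $B$ | $0$ | $e_2$ | $e_3$ | $\cdots$ | $e_d$ |

Let $p$ be the probability of $T$. Then $R_1(p)=Conv\{pe_1,(1-p)e_2,e_3,\dots,e_d\}$ has dimension $d-1$. Its hyperplane meets the directions of the $(e_1,e_2)$-plane only in multiples of $pe_1-(1-p)e_2$. So different actions have nonparallel hyperplanes, no action is sliding, and each $P_H$ contains at most one action.

The set $C:=Conv\{0,\frac14(e_1+e_2),e_3,\dots,e_d\}$ is null and contains no $R_1(p)$. For every $q$, an action with $pq_1=(1-p)q_2$ gives $u(p,q)\in C$, so $C$ is approachable by [1]. By Theorems 5 and 7, *every sufficiently small neighborhood of $C$ contains a compact null strongly approachable set, and all its strongly approachable subsets have dimension $d$.*

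**Example 10** Add a column of zeros to the game of Example 9. The set $C$ remains approachable. Now only $T$ and $B$ are flat, and their hyperplanes are not parallel. By Proposition 17 below, applied with $P=\emptyset$, some neighborhood of $C$ contains no null strongly approachable set. Thus the bound $|\mathcal J|\le d$ in Theorem 5 is sharp in every dimension.

**Example 11** Let $C=\{(0,0)\}$ in the following game.

| | $L$ | $R$ |
|---|---|---|
| $1$ | $(1,0)$ | $(0,0)$ |
| $2$ | $(0,1)$ | $(-1,0)$ |
| $3$ | $(0,0)$ | $(0,-1)$ |

If $L$ has probability $q$, the action proportional to $((1-q)^2,q(1-q),q^2)$ yields the origin, so $C$ is approachable. The segment $R_1(p)$ of this action has direction $(1-q,q)$. For $0<q<1$ the segment of the action $(1-q,0,q)$ has the same direction, and its line misses the origin. Hence every completely mixed action is sliding, and $P_{\rm slide}$ suffices for $C$.

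No $P_H$ suffices: to yield the origin against both $L$ and $R$ it would have to contain actions 3 and 1, whose segments are perpendicular. Nevertheless, by Theorem 7 every neighborhood of the origin contains a strongly approachable set of dimension 1.

## 3. Proofs

We first prove a covering result, which handles a single stage. We then use it to perturb a given strategy at every stage. For the converse statements we construct strategies of Player 2 that keep Player 1 within a set of actions that does not suffice.

### 3.1 A Covering Result

**Proposition 12** *Let $\Omega\subseteq\mathbb R^k$ be open and connected, and let $(\lambda,c):\Omega\to S^{d-1}\times\mathbb R$ be analytic. Put $H(s):=H(\lambda(s),c(s))$ and $Z:=\bigcap_{s}H(s)$. For every compact $X\subset\mathbb R^d$ and every nonempty open $\Omega'\subseteq\Omega$ there is a compact set $\Gamma\subseteq X\times\Omega'$ that projects onto $X$ and satisfies*
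$$\Big|\bigcup_{(x,s)\in\Gamma}(x+H(s))\setminus(X+Z)\Big|=0.$$

Here $X+\emptyset=\emptyset$.

A *bounded family* on an open interval $I$ is a map $s\mapsto K(s)$, with closed graph, whose values are subsets of a fixed ball. For compact $\Gamma\subset\mathbb R^d\times I$, the set
$$K[\Gamma]:=\bigcup_{(x,s)\in\Gamma}(x+K(s))$$
is compact. A *selection over $X$* is a set $\Gamma=\bigcup_iX_i\times\{s_i\}$, where the $X_i$ are finitely many compact sets whose union is $X$. To *thicken* it is to replace each $s_i$ by a short closed interval around $s_i$. As these intervals shrink, the corresponding compact sets decrease to $K[\Gamma]$. Therefore an inequality $|K[\Gamma]\setminus E|<\varepsilon$, with $E$ closed, survives a sufficiently small thickening.

**Lemma 13** *Let $g(s,y)=\langle\lambda(s),y\rangle-c(s)$ be analytic in $s\in I$, with $\|\lambda(s)\|=1$. Let $b>0$, and let $K$ be a bounded family such that $g(s,z)=0$ and $\partial_sg(s,z)\ge b$ for all $z\in K(s)$. For every compact $X$, every open interval $I'\subseteq I$ and every $\varepsilon>0$ there is a selection $\Gamma$ over $X$, with parameters in $I'$, such that $|K[\Gamma]|<\varepsilon$.*

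**Proof.** Assume that $0\in I'$. Put $e:=\lambda(0)$, $v:=\lambda'(0)$ and $\beta:=b/4$, and note that $\langle e,v\rangle=0$. For small $s\geq0$ and $z\in K(s)$,
$$\langle e,z\rangle+s\langle v,z\rangle=c(0)+sc'(0)+O(s^2),\qquad \langle v,z\rangle-c'(0)\ge2\beta .$$
Cutting $X$ into finitely many compact pieces, we may assume that $\kappa-\beta\le\langle v,x\rangle\le\kappa$ on $X$ for some $\kappa$. Define
$$a(x):=\kappa+\beta-\langle v,x\rangle\in[\beta,2\beta],\qquad m(y):=\langle v,y\rangle-\kappa-c'(0)-\beta .$$
There is a constant $\ell>0$ such that for $x\in X$, small $s\ge0$ and $y\in x+K(s)$,
$$0\le m(y)\le\ell,\qquad \langle e,y\rangle+s\,m(y)=\langle e,x\rangle+c(0)-s\,a(x)+O(s^2). \tag{2}$$

Let $n$ be large. The constants implied below do not depend on $n$. Put $\eta:=4^{-n}$ and $\Theta:=\{0,\eta,2\eta,\dots,1\}$, and define
$$h(t):=\frac\ell n\sum_{k=1}^n\big(t\bmod 2^{-k}\big),\qquad \varphi_x(t):=\frac{\langle e,x\rangle+c(0)}{\eta}-t\,a(x)-h(t).$$
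Since $h(0)=h(1)=0$, we have $\varphi_x(1)\le\varphi_x(0)-\beta$. Between consecutive points of $\Theta$ the function $\varphi_x$ decreases by at most $(2\beta+\ell)\eta$. Consequently the compact sets
$$X_t:=\{x\in X\mid d(\varphi_x(t),\beta\mathbb Z)\le(2\beta+\ell)\eta\},\qquad t\in\Theta,$$
cover $X$. Let $\Gamma:=\bigcup_{t\in\Theta}X_t\times\{\eta t\}$. By (2), every $y\in K[\Gamma]$ satisfies, for some $t\in[0,1]$,
$$\frac{\langle e,y\rangle}{\eta}\in\beta\mathbb Z+h(t)-t\,m(y)+O(\eta). \tag{3}$$

Fix a line parallel to $e$ that meets $K[\Gamma]$. On this line $m$ is a constant in $[0,\ell]$. Choose $i\in\{1,\dots,n\}$ with $|m-i\ell/n|\le\ell/n$. On each half-open dyadic interval of length $2^{-i}$, the sum of the first $i$ terms of $h(t)$, minus $tm$, is affine with slope $i\ell/n-m$. The sum of the remaining terms lies between $0$ and $2^{-i}\ell/n$. Hence the range of $h(t)-tm$ on $[0,1]$ is covered by one point and $2^i$ intervals of length $2^{1-i}\ell/n$. Its $O(\eta)$-neighborhood has length at most $2\ell/n+O(2^n\eta)=O(1/n)$.

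By (3), on our line the coordinate $\langle e,y\rangle$ of the points of $K[\Gamma]$ lies in a set of period $\beta\eta$ and density $O(1/n)$. It also lies in a fixed bounded interval. Fubini's theorem gives $|K[\Gamma]|=O(1/n)$. ■

**Lemma 14** *Let $g(s,y)$ be analytic in $s\in I$ and affine in $y$, and assume that $g(s_0,\cdot)$ is not constant. Let $K$ be a bounded family such that $g(s,\cdot)=0$ on $K(s)$, and put $K':=\{z\in K(s_0)\mid\partial_sg(s_0,z)=0\}$. For every compact $X$ and every $\varepsilon>0$ there is a selection $\Gamma$ over $X$, with parameters arbitrarily close to $s_0$, such that $|K[\Gamma]\setminus(X+K')|<\varepsilon$.*

**Proof.** Near $s_0$ we may divide $g$ by the norm of its linear part, which does not change $K'$. Choose $\rho>0$ such that $|(X+\mathcal B(K',\rho))\setminus(X+K')|<\varepsilon/3$. By compactness there is $b>0$ such that for all $s$ near $s_0$,
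$$K(s)\subseteq\mathcal B(K',\rho)\cup K^+(s)\cup K^-(s),\qquad K^\pm(s):=\{z\in K(s)\mid\pm\partial_sg(s,z)\ge b\}.$$
By Lemma 13 there is a selection $\Gamma^+$ with $|K^+[\Gamma^+]|<\varepsilon/3$. Thicken it, keeping this inequality. Now apply Lemma 13 to $K^-$ and $-g$ on each of the finitely many products that make up the thickened selection. This gives a selection $\Gamma$ over $X$ with both $|K^+[\Gamma]|<\varepsilon/3$ and $|K^-[\Gamma]|<\varepsilon/3$. ■

**Proof of Proposition 12.** Let $f(s,y):=\langle\lambda(s),y\rangle-c(s)$. Let $\mathcal F$ be the linear span of the affine functions $f(s,\cdot)$, and let $r$ be its dimension. The common zero set of $\mathcal F$ is $Z$. By analyticity, the parameters in any ball contained in $\Omega'$ already span $\mathcal F$. Passing an analytic curve in this ball through $r$ parameters that give a basis, we may assume that $\Omega'=\Omega=\mathbb R$.

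Write $f^{(j)}:=\partial_s^jf$. The Wronskian of linearly independent analytic functions does not vanish identically. So there is an open interval $I$ on which $f(s,\cdot),\dots,f^{(r-1)}(s,\cdot)$ form a basis of $\mathcal F$. Fix $R>0$, and for $0\le j<r$ define a bounded family
$$K_j(s):=\{z\mid\|z\|\le R,\ f(s,z)=\dots=f^{(j)}(s,z)=0\}.$$

We claim that for every $j$, compact $X$, open interval $I'\subseteq I$ and $\varepsilon>0$, there is a selection $\Gamma$ over $X$, with parameters in $I'$, such that
$$|K_j[\Gamma]\setminus(X+Z)|<\varepsilon. \tag{4}$$
For $j=r-1$ this is trivial, because $K_{r-1}(s)\subseteq Z$. Suppose that the claim holds for $j+1$, and take a selection $\bigcup_iX_i\times\{s_i\}$ for $K_{j+1}$ with error less than $\varepsilon/2$. If $f^{(j)}(s_i,\cdot)$ is constant, then it is a nonzero constant, so $K_j(s_i)=\emptyset$ and we keep the $i$-th piece. Otherwise we replace this piece using Lemma 14, with $g=f^{(j)}$, $K=K_j$ and $K'=K_{j+1}(s_i)$. Choosing the finitely many new errors to sum to less than $\varepsilon/2$ proves the claim for $j$.

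Finally, use (4) with $j=0$ for $R=1,2,\dots$ in turn. At each step apply it inside every product of the previous thickened selection, and thicken again. We obtain decreasing compact sets $\Gamma_R$ that project onto $X$ and satisfy (4) with radius $R$ and $\varepsilon=1/R$. Their intersection has the required properties. ■

### 3.2 Perturbing a Strategy

**Proposition 15** *Let $P$ be a set of actions that satisfies one of the following conditions.*

*(i) There is a linear subspace $W\ne\mathbb R^d$ such that each action in $P$ is a limit of actions that appear in* $W$-patches. *These are the patches whose hyperplanes are invariant under translation by $W$ and whose axis is contained in a translate of $W$.*

*(ii) $P=P_{\rm slide}$.*

*Suppose that a strategy $\sigma$ with values in the closure $\bar P$ approaches a compact set $C$. Then every neighborhood of $C$ contains a strongly approachable set $A$ such that $A\cup C$ is compact and $A$ is a countable union of compact null sets. In case (ii), $A$ is covered by countably many hyperplanes.*

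**Proof.** Distances between actions are measured in the $\ell^1$ norm. We construct compact sets $X_n$, starting with $X_0=\{0\}$, that have the following property:

$(*)$ for every $x\in X_{n-1}$ and $p\in\bar P$ there is an action $p'$ within $2^{1-n}$ of $p$ such that $x+R_1(p')\subseteq X_n$.

In case (i) we also require that $X_n+W$ be null, which holds for $n=0$. Given $X_{n-1}$, choose finitely many actions $p_i$ that appear in $W$-patches, such that every action in $\bar P$ is within $2^{-n}$ of one of them. Apply Proposition 12 to $X_{n-1}$, to the patch of $p_i$, and to the set of parameters where $p(s)$ is at distance less than $2^{-n}$ from $p_i$. Denote the resulting set by $\Gamma_i$, and let
$$X_n:=\bigcup_i\ \bigcup_{(x,s)\in\Gamma_i}\big(x+R_1(p(s))\big).$$
This set is compact and satisfies $(*)$. The set $X_n+W$ is contained in the union of the hyperplanes $x+H(s)$. Up to a null set it is therefore contained in finitely many translates of $X_{n-1}+W$, so it is null.

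In case (ii) choose the $p_i$ in the same way among the sliding actions. Say $p_i\in P_{H(\lambda,c)}$, and take $\hat p\in P_{H(\lambda,\hat c)}$ with $\hat c\ne c$. For every $x$ there is $t\in[0,2^{-n-1}]$ such that
$$\langle\lambda,x\rangle+c+t(\hat c-c)\in2^{-n-1}(\hat c-c)\,\mathbb Z .$$
Let $X_n$ be the union of the sets $x+R_1((1-t)p_i+t\hat p)$ over all $i$ and all such pairs $(x,t)$ with $x\in X_{n-1}$. It is compact, satisfies $(*)$, and lies in finitely many hyperplanes.

In both cases Player 1 plays as follows. At stage $n$ he computes the action $p$ that $\sigma$ would play against $q^1,\dots,q^{n-1}$, and plays the action $p'$ that $(*)$ provides for $x^{n-1}$ and $p$. Then $x^n\in X_n$ for all $n$. Moreover, $x^n$ differs by at most $2M$ from the total payoff of $\sigma$ against the same actions of Player 2. Hence $d(\bar g^n,C)\le r_n$ for a sequence $r_n\to0$ that does not depend on Player 2. For large $N$, the set
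$$A:=\bigcup_{n>N}\{y\in X_n/n\mid d(y,C)\le r_n\}$$
has all the required properties. ■

### 3.3 Proof of Theorem 5

Let $D(p)\neq\mathbb R^d$ be the linear span of the vectors $u(p,j)-u(p,j')$, and let $\rho$ be its maximal dimension. The set $O$ of completely mixed actions with $\dim D(p)=\rho$ is open and dense in $\Delta(\mathcal I)$. Put $W:=\bigcap_{p\in O}D(p)$.

For every ball $U\subseteq O$ we have $\bigcap_{p\in U}D(p)=W$. Indeed, for $p\in O$ the condition $w\in D(p)$ says that certain minors of order $\rho+1$ vanish. These minors are polynomials in $p$, so if they vanish on $U$ they vanish everywhere.

Fix $p_0\in O$ and a unit vector $\mu_0\perp D(p_0)$. Let $p$ range over a small ball $U$ around $p_0$, and $\mu$ over a small ball around $\mu_0$. Let $\lambda(p,\mu)$ be the normalized orthogonal projection of $\mu$ onto $D(p)^\perp$, and let $c(p,\mu)$ be the constant value of $\langle\lambda(p,\mu),\cdot\rangle$ on $R_1(p)$. This defines a patch. Its normals span $\sum_{p\in U}D(p)^\perp=W^\perp$, so it is a $W$-patch.

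Thus $P=\Delta(\mathcal I)$ satisfies condition (i) of Proposition 15, which proves the first assertion. For the second, note that if $C$ is null then $A\cup C$ is a compact null strongly approachable set, and that every strongly approachable set is approachable. ■

### 3.4 The Replies of Player 2

Let $C$ be a nonempty compact convex set and let $P$ be a set of actions.

**Lemma 16** *Assume that neither $P$ nor any $P_H$ suffices for $C$. There is $\delta>0$ such that for each $Q$ among the sets $P$ and $P_H$ there is $\lambda_Q\in S^{d-1}$ with*
$$V_{\lambda_Q}(Q)<\min_{a\in C}\langle\lambda_Q,a\rangle-2\delta .$$

**Proof.** Only the uniformity in $H$ needs proof. If it fails, there are hyperplanes $H_k$ with $V_\lambda(P_{H_k})\ge\min_{a\in C}\langle\lambda,a\rangle-1/k$ for all $\lambda\in S^{d-1}$. Each $H_k$ contains a feasible payoff, so a subsequence converges to a hyperplane $H$. Along this subsequence, limits of actions in $P_{H_k}$ belong to $P_H$. Hence $P_H$ suffices for $C$, a contradiction. ■

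For $p\in Q$, call $q$ a *$Q$-reply* to $p$ if $\langle\lambda_Q,u(p,q)\rangle<\min_{a\in C}\langle\lambda_Q,a\rangle-2\delta$. The $Q$-replies to $p$ form a nonempty open subset of $\Delta(\mathcal J)$. We will use the following observation.

**(R)** If, for a fixed $Q$ and all large $n$, we have $p^n\in Q$ and $q^n$ is a $Q$-reply to $p^n$, then $\bar g^n\notin\mathcal B(C,\delta)$ for all large $n$.

**Proposition 17** *Let $P\supseteq P_{\rm slide}$. Assume that there is a finite set $\mathcal H$ of hyperplanes such that the affine hull of $R_1(p)$ belongs to $\mathcal H$ for every flat action $p\notin P$. If neither $P$ nor any $P_H$ suffices for $C$, then $\mathcal B(C,\delta)$ contains no strongly approachable set that is null or meager.*

**Proof.** We may assume that every $H\in\mathcal H$ is the affine hull of $R_1(p)$ for some $p\notin P$. Then no $H\in\mathcal H$ is sliding. Write $H=H(\nu_H,c_H)$. For $p\notin P_H$ the affine function $q\mapsto\langle\nu_H,u(p,q)\rangle$ is not constant, since otherwise $H$ would be sliding.

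Suppose that a strategy strongly approaches a null set $A\subseteq\mathcal B(C,\delta)$. For $H\in\mathcal H$ consider the real numbers $t$ such that some $nA$ contains a nonempty relatively open subset of $H(\nu_H,t)$. Let $E_H$ be the union of the translates of this set of numbers by the multiples of $c_H$. By Fubini's theorem $E_H$ is null in $\mathbb R$.

Let $\mathcal H_n$ be the set of those $H\in\mathcal H$ for which $p^1,\dots,p^n\in P_H$. Player 2 will maintain the condition
$$\langle\nu_H,x^n\rangle\notin E_H,\qquad\forall H\in\mathcal H\setminus\mathcal H_n. \tag{5}$$
Suppose that it holds at stage $n-1$, and let $H\notin\mathcal H_n$. If $p^n\in P_H$, then $H\notin\mathcal H_{n-1}$ and $\langle\nu_H,x^n\rangle=\langle\nu_H,x^{n-1}\rangle+c_H$, so the condition for $H$ holds automatically. If $p^n\notin P_H$, it excludes a null subset of $\Delta(\mathcal J)$. Thus (5) holds for a dense set of actions $q^n$.

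Player 2 chooses $q^n$ from this dense set. If $\mathcal H_n\neq\emptyset$, he chooses a $P_H$-reply, where $H$ is the first element of $\mathcal H_n$ in a fixed order. If $\mathcal H_n=\emptyset$ and $p^n\in P$, he chooses a $P$-reply.

Let $n>N$. By (1), $p^n$ is flat. If $p^n\notin P$, then $R_1(p^n)$ spans some $H\in\mathcal H$, and (1) gives $\langle\nu_H,x^n\rangle\in E_H$. By (5), $H\in\mathcal H_n$. So $p^n\in P$ whenever $\mathcal H_n=\emptyset$. The finite sets $\mathcal H_n$ decrease, hence they are eventually constant. Now (R) contradicts $A\subseteq\mathcal B(C,\delta)$.

For meager $A$ the proof is the same, with the Kuratowski–Ulam theorem in place of Fubini's. ■

### 3.5 Proof of Theorem 6

Assume (c). If $P_{\rm free}$ suffices for $C$, apply Proposition 15 to Blackwell's strategy, with $W=\{0\}$. The resulting set is both null and meager. If $P_H$ suffices for $C$, Blackwell's strategy with actions in $P_H$ strongly approaches $H\cap\mathcal B(C,\varepsilon)$ for every $\varepsilon>0$. So (c) implies (a) and (b).

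For the converse it is enough to verify the assumption on $\mathcal H$ in Proposition 17, with $P=P_{\rm free}$.

**The planar case.** Every semialgebraic set is a finite union of analytic submanifolds, each analytically diffeomorphic to an open cube or a point [2, Proposition 2.9.10]. Hence the set of triples $(p,\lambda,c)$ with $R_1(p)\subseteq H(\lambda,c)$ is a finite union of images of patches. Two distinct lines share at most one point, so each of these patches is either free or has a constant line $H(s)$. Let $\mathcal H$ consist of these constant lines.

If $R_1(p)$ is a point, rotating a line about it shows that $p$ is free. So for every flat action $p$ that is not free, $R_1(p)$ is a segment that spans a line in $\mathcal H$.

**The generic case.** Fix $j_0\in\mathcal J$. The $|\mathcal J|-1$ bilinear forms
$$\psi_j(p,\lambda):=\langle\lambda,u(p,j)-u(p,j_0)\rangle,\qquad j\ne j_0,$$
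are generic when $u$ is. An action $p$ is flat if and only if they all vanish at $(p,\lambda)$ for some real $\lambda\neq0$. Let $\mathcal V$ be their zero set in the product $\mathbb P^{|\mathcal I|-1}\times\mathbb P^{d-1}$ of complex projective spaces. It is a generic linear section of the Segre variety. Put $k:=|\mathcal I|+d-|\mathcal J|-1$.

We use Bertini's theorems [8, Theorem 17.16 and Proposition 18.10]. Let a smooth irreducible projective variety of positive dimension span its ambient space. Then a general hyperplane meets it transversally, the intersection spans the hyperplane, and the intersection is irreducible if the variety has dimension at least 2. We apply this repeatedly to the Segre variety, and apply the transversality statement also to its subvarieties on which a given set of coordinates $p_i$ vanishes.

Suppose first that $k\le0$. Then $\mathcal V$ is finite. So there are finitely many flat actions, and for each of them $R_1(p)$ spans a hyperplane. Let $\mathcal H$ consist of these hyperplanes. Every patch is constant, and therefore $P_{\rm free}=\emptyset$. Each $P_H$ is convex and finite, so it has at most one element. This also gives the stated form of (c) for $|\mathcal J|>|\mathcal I|+d-2$.

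Suppose now that $k\ge1$. Then $\mathcal V$ is smooth and irreducible of dimension $k$, and every bilinear form that vanishes on it is a linear combination of the $\psi_j$. Since $|\mathcal J|-1\le(|\mathcal I|-1)d$, generically the $\psi_j$ remain linearly independent after the substitution $p_1=0$. So for $w\ne0$ the form $p_1\langle\lambda,w\rangle$ is not such a combination, and $\langle\lambda,w\rangle$ does not vanish identically on $\mathcal V$.

Let $p$ be flat, with normal $\lambda$. Near $(p,\lambda)$ the real points of $\mathcal V$ form an analytic manifold of dimension $k$, and every nonempty open subset of this manifold is Zariski dense in $\mathcal V$. By transversality, the coordinates $p_i$ that vanish at $p$ have independent differentials on it. Hence it has points arbitrarily close to $(p,\lambda)$ at which the action is completely mixed. A small coordinate ball around such a point is a patch whose normals span $\mathbb R^d$, and such a patch is free.

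Thus $P_{\rm free}=P_{\rm flat}$, and we may take $\mathcal H=\emptyset$. Since $P_H\subseteq P_{\rm flat}$, this also gives the stated form of (c) for $|\mathcal J|\le|\mathcal I|+d-2$. ■

### 3.6 Proof of Theorem 7

Part (a) follows from case (ii) of Proposition 15 and, when $P_H$ suffices, from the first paragraph of Section 3.5. For part (b), take $\delta$ from Lemma 16 with $P=P_{\rm slide}$. Suppose that a strategy $\sigma$ strongly approaches a set $A\subseteq\mathcal B(C,\delta)$ with $\dim A<d$. Then $A$ is null, and all actions played after stage $N$ are flat.

Suppose first that $d=2$ and that two of the sets $R_1(p)$ are distinct points $z$ and $z'$. Every line $H$ with $P_H\ne\emptyset$ is then sliding, except possibly the line through $z$ and $z'$. So for every flat action that is not sliding, $R_1(p)$ spans this line. Proposition 17 with $P=P_{\rm slide}$ gives a contradiction.

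In all other cases, after a translation of the payoffs, every action satisfies $\dim R_1(p)\ge d-1$ or $R_1(p)=\{0\}$. Call actions of the second kind *idle*. A flat action $p$ that is not idle has a unique hyperplane $H(p)$. Definition 2 gives two facts:

- if some action is sliding, then all idle actions are sliding;
- if $p$ is flat and is neither idle nor sliding, then all idle actions belong to $P_{H(p)}$.

Player 2 will answer idle actions with a fixed pure action. Consider a stage $n>N$ at which $\sigma$ plays an action $p$ that is not idle. Let $p_q$ be the next non-idle action that $\sigma$ plays if $q^n=q$, when there is one. Call $q$ *bad* if $p_q$ exists, is not sliding, and satisfies $H(p_q)\ne H(p)$.

We will use the following case of [9, Theorem 2.1], which requires no measurability. *If a family of hyperplanes in $\mathbb R^d$ has Hausdorff dimension at least 1, and each of its members meets a set $B$ in a set of dimension $d-1$, then $\dim B=d$.*

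**Lemma 18** *The set of bad actions has empty interior in $\Delta(\mathcal J)$.*

**Proof.** Let $\Lambda$ be the set of $\lambda\in S^{d-1}$ for which there is exactly one number $c=c(\lambda)$ with $P_{H(\lambda,c)}\ne\emptyset$. The function $c$ is semialgebraic, hence piecewise analytic [2]. So $\Lambda$ is a countable union of sets on which $c$ is Lipschitz.

For bad $q$ we have $H(p_q)=H(\lambda_q,c(\lambda_q))$ with $\lambda_q\in\Lambda$. This hyperplane is not parallel to $H(p)$, because it differs from $H(p)$ and is not sliding. Put $y_q:=u(p,q)$ and
$$E:=\{(\lambda_q,\langle\lambda_q,y_q\rangle)\mid q\text{ is bad}\}.$$
If the lemma fails, the points $y_q$ cover a nonempty relatively open subset of $H(p)$.

We claim that then $\dim E\ge1$. Otherwise $E$ has one-dimensional Hausdorff measure zero. For $r\in\mathbb N$, consider the bad $q$ for which the component of $\lambda_q$ parallel to $H(p)$ has norm at least $1/r$. Cover the corresponding part of $E$ by sets of diameters $\rho_i$, with $\sum_i\rho_i$ arbitrarily small. The points $y_q$ that belong to the $i$-th set lie in a slab of $H(p)$ of width at most $2r(M+1)\rho_i$. Since $\|y_q\|\le M$, taking the union over $r$ shows that the points $y_q$ form a null subset of $H(p)$, a contradiction.

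The hyperplane $y_q+H(p_q)$ has coordinates $(\lambda_q,\langle\lambda_q,y_q\rangle+c(\lambda_q))$. The map $(\lambda,t)\mapsto(\lambda,t-c(\lambda))$ sends the set of these coordinates onto $E$, and it is Lipschitz on each of countably many pieces. So these hyperplanes form a family of dimension at least 1.

Idle actions do not change the total payoff. By (1), the set $B:=\big(\bigcup_mmA\big)-x^{n-1}$ therefore contains $y_q+R_1(p_q)$ for every bad $q$. This is a $(d-1)$-dimensional subset of $y_q+H(p_q)$. By the theorem quoted above, $\dim A=\dim B=d$, a contradiction. ■

After stage $N$, Player 2 answers a non-idle action $p$ with a $P_{\rm slide}$-reply if $p$ is sliding, and with a $P_{H(p)}$-reply otherwise. By Lemma 18 he can choose a reply that is not bad. Then, after stage $N$, each non-idle action other than the first is sliding or has the same hyperplane as the previous one. So there are three possibilities.

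- Some non-idle action is sliding. Then all later actions, idle or not, belong to $Q=P_{\rm slide}$.
- There are non-idle actions, and none is sliding. Then they have a common hyperplane $H$, and all actions belong to $Q=P_H$.
- All actions are idle. Then they belong to $Q=P_H$ for any hyperplane $H$ through the origin.

Every action of Player 2 is a $Q$-reply to an idle action in $Q$. In each case (R) contradicts $A\subseteq\mathcal B(C,\delta)$. ■

**Proof of Corollary 8.** The first row is clear. Let $F_0$ be the set of points $z$ such that $R_1(p)=\{z\}$ for some $p$. It is compact and convex. A set of dimension less than 1 contains no segment, so by (1) a strategy that strongly approaches such a set also approaches $F_0$. If $F_0\cap C=\emptyset$, a small neighborhood of $C$ therefore contains no strongly approachable set of dimension less than 1. The remaining assertions follow from Theorems 6 and 7. ■

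## 4. Discussion

### 4.1 The Assumptions of Theorems 6 and 7

The implications from (c) to (a) and (b) in Theorem 6, and part (a) of Theorem 7, were proved for every game. The assumptions are used only for the converse statements.

For $d\ge3$, Theorem 5 and Theorem 6 together leave out the non-generic games that have both flat and non-flat actions. In such a game the hyperplanes of a patch may share a line, and Proposition 12 then preserves measure zero only if the current set of totals remains null after this line is added to it. Different patches may have different axes, so the order in which they are used can matter. We do not have a characterization for these games.

We also do not know the least Hausdorff dimension when $d\ge3$ and some $R_1(p)$ has dimension below $d-1$. When $|\mathcal J|=2$, the sets in question are unions of segments in $\mathbb R^d$, as in the Kakeya problem.

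### 4.2 The Role of Mixed Actions

The question studied here depends on the model of [12], in which the payoff is the expected payoff and Player 2 can vary it continuously. If he were restricted to pure actions, a strategy of Player 1 would generate only countably many averages. Every neighborhood of a compact approachable set would then contain a countable strongly approachable set.
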